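\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Po}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The cost of threshold stopping\\ for Brownian motion with broken drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An upward jump in the drift of a Brownian motion can disconnect the continuation region of a discounted stopping problem. We ask how much is then lost by stopping at the first passage above a threshold, which may depend on time. The drift is assumed bounded and non-negative, and the reward non-negative, non-decreasing and right-continuous. With an infinite horizon the value is at most $5/4$ times what threshold rules earn. This constant cannot be improved, even for one break and the reward $(1+x)^+$. With a finite horizon $T$ and discount rate $r$ no such constant exists: the worst ratio is of exact order $(1+rT)^{1/3}$. For the reward $(1+x)^+$ and piecewise constant drifts with $k$ upward jumps, the best constant valid for all horizons is $k+1$.
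\end{abstract}

\section{Introduction}

{\bf 1.1 Motivation.}
Mordecki and Salminen \cite{MS} considered a Brownian motion whose drift jumps at the origin from $\mu_1\geq0$ to $\mu_2$, with the reward $(1+x)^+$. They found that, when $\mu_2-\mu_1>1/2$, the continuation region has a bounded component for a range of discount rates, and they called this component a \emph{bubble}. Inside a bubble one should stop after a fall of the process as well as after a rise, although the reward is increasing. The customary rule, to wait until the process is high enough, is therefore not optimal. The purpose of this paper is to find out how far from optimal it can be, in other words, how much bubbles can be worth.

\smallskip\noindent
{\bf 1.2 Diffusions and threshold rules.}
Let $W$ be a standard Brownian motion with augmented filtration $\{\F_t\}$, and let $X$ be, under $\Po_x$, the unique strong solution of
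\begin{equation}\label{sde}
X_t=x+\int_0^t\mu(X_s)\,ds+W_t .
\end{equation}
Throughout the paper the drift $\mu\colon\R\to[0,\infty)$ is bounded and Borel measurable, and the reward $g\colon\R\to[0,\infty)$ is non-decreasing and right-continuous. For a discount rate $r>0$ and a horizon $T\in(0,\infty]$ the value is
\begin{equation}\label{osp}
V_T(x)=\sup_{\tau\leq T}\E_x\big[e^{-r\tau}g(X_\tau)\big],
\end{equation}
where $\tau$ runs over stopping times and nothing is paid on $\{\tau=\infty\}$. A \emph{threshold rule} is a stopping time of the form
$$
\tau_b=\inf\{t\in[0,T)\colon X_t\geq b(t)\}\wedge T,
$$
with $b\colon[0,T)\to[-\infty,\infty]$ a Borel function. We put
$$
U_T(x)=\sup_b\E_x\big[e^{-r\tau_b}g(X_{\tau_b})\big],
$$
and we write $U^0_T(x)$ for the same supremum over constant $b$. The threshold may thus depend on all the data, including the starting point. Clearly $g\leq U^0_T\leq U_T\leq V_T$, and the object of our study is the ratio $V_T/U_T$.

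\smallskip\noindent
{\bf 1.3 References.}
Much is known about when this ratio equals one. Conditions for the optimality of threshold rules are given by Villeneuve \cite{Villeneuve}, Arkin \cite{Arkin} and Crocce and Mordecki \cite{CM1}. The shape of the continuation region for a finite horizon is studied by Jacka and Lynn \cite{JL} and De Angelis \cite{DeAngelis}. Disconnected regions caused by the process, rather than by the reward, occur for skew Brownian motion in Alvarez and Salminen \cite{AS}, for generalized drifts in Zervos et al.\ \cite{ZRLB}, and for broken drift and broken volatility in \cite{MS,MS2}. An algorithm that finds such regions is given in \cite{CM2}. These works describe the optimal rule. We are not aware of earlier sharp bounds for the loss of threshold rules when they are not optimal. For $T=\infty$ one easily gets $V_\infty\leq g+U^0_\infty\leq2U^0_\infty$ by treating separately what is earned below and above the starting point, but this argument does not extend to a finite horizon.

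For independent observations in discrete time, threshold rules have been compared with the expected maximum; see Samuel-Cahn \cite{SC} and, for recent results, Goldenshluger et al.\ \cite{GMZ}. In our proofs we use the change of measure of Beibel and Lerche \cite{BL} and the description of diffusion hitting times due to Kent \cite{Kent} and Yamazato \cite{Yamazato}. We also borrow the device of making increasingly rare prizes equally valuable, familiar from the equal revenue distribution in the study of simple selling mechanisms; see Hart and Nisan \cite{HN}.

\smallskip\noindent
{\bf 1.4 Present study.}
For the infinite horizon we prove that
$$
V_\infty\leq\tfrac54\,U^0_\infty ,
$$
however many bubbles there are. The constant is best possible in the model of \cite{MS}, even if moving thresholds are allowed. One might expect a similar bound for long finite horizons, but there is none. We prove that
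$$
V_T\leq23\,(1+rT)^{1/3}\,U^0_T ,
$$
and that, for the reward $(1+x)^+$ and a piecewise constant drift with $k$ upward jumps,
$$
V_T\leq(k+1)\,U_T .
$$
Our main result shows that the ratio $k+1$ is nearly reached as long as $k+1$ is small compared with $(rT)^{1/3}$. Hence both the constant $k+1$ and the exponent $1/3$ are sharp. In the model of \cite{MS}, in particular, a deadline lowers the share of the value that threshold rules guarantee from $4/5$ to exactly $1/2$.

The exponent has the following heuristic explanation. Paths that count in the discounted problem travel at speed $\sqrt{2r}$ where the drift vanishes. Consider a level that can be reached in time only if this speed is exceeded by a small fraction $\delta$. The hurry costs a factor of about $\exp(-\delta^2rT)$, so there is room for about $\delta^2rT$ such levels, each rarer than the previous one by a constant factor. A threshold can attend to only one of them at a time. They are reached about $1/(\delta r)$ before the deadline, so waiting until $T$ collects a fraction $\delta$ of each prize. The ratio is then of order $\min(\delta^2rT,1/\delta)$, which is largest for $\delta=(rT)^{-1/3}$.

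Section \ref{prelim} contains the facts on hitting times that we need. In Section \ref{broken} we construct a Brownian motion with $k$ upward breaks and estimate its characteristics. The bounds and their sharpness are proved in Section \ref{solution}.

\section{Preliminary results}\label{prelim}

Let $H_y=\inf\{t\geq0\colon X_t=y\}$. For $\lambda>0$ denote by $\psi_\lambda$ and $\varphi_\lambda$ the increasing and the decreasing fundamental solution of $\frac12f''+\mu f'=\lambda f$, see \cite[II.10]{BS}. They are positive and have locally absolutely continuous derivatives, and $\psi_\lambda(-\infty)=0$ because the drift is bounded. For $x\leq y$,
\begin{equation}\label{laplace}
\E_x\big[e^{-\lambda H_y}\big]=\frac{\psi_\lambda(x)}{\psi_\lambda(y)},
\qquad
\E_y\big[e^{-\lambda H_x}\big]=\frac{\varphi_\lambda(y)}{\varphi_\lambda(x)}.
\end{equation}
We abbreviate $\psi=\psi_r$ and $\varphi=\varphi_r$. The sign of the drift is used through the following observation.

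\begin{proposition}\label{compare}
For all $\lambda>0$,
\begin{equation}\label{logder}
0<\frac{\psi_\lambda'}{\psi_\lambda}\leq\sqrt{2\lambda}\leq-\frac{\varphi_\lambda'}{\varphi_\lambda},
\end{equation}
so that $\psi_\lambda\varphi_\lambda$ is non-increasing. Moreover, for $x\leq y$ and $T<\infty$,
\begin{equation}\label{half}
\Po_x(H_y\leq T)\leq2\,\Po_x(X_T\geq y).
\end{equation}
\end{proposition}

\begin{proof}
The increments of $X$ dominate those of $W$. Hence the first expression in \eqref{laplace} is at least $e^{-\sqrt{2\lambda}(y-x)}$, and the second is at most this number. Letting $y\downarrow x$ gives the two non-strict inequalities in \eqref{logder}. The strict one holds because the non-negative function $\psi_\lambda'(x)\exp(2\int_0^x\mu)$ is strictly increasing. For \eqref{half}, note that $X_T\geq y$ as soon as $H_y\leq T$ and $W_T\geq W_{H_y}$.
\end{proof}

By It\^o's formula, $e^{-rt}\psi(X_t)/\psi(x)$ is the stochastic exponential of $\int(\psi'/\psi)(X)\,dW$. In view of \eqref{logder} it is a $\Po_x$-martingale.

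The next theorem is known for general one-dimensional diffusions, and we state it only for our process. Part (i) is from \cite{Kent} and part (ii) from \cite{Yamazato}.

\begin{theorem}\label{KY}
Let $x<y$.
\begin{description}
\item{(i)} There are a constant $c\geq0$ and a measure $\nu$ on $(0,\infty)$ such that
$$
-\log\E_x\big[e^{-\lambda H_y}\big]=c\lambda+\int\frac{\lambda}{\lambda+s}\,\nu(ds),\qquad\lambda>0.
$$
\item{(ii)} The $\Po_x$-law of $H_y$ is the convolution of two laws. The first is that of a finite or infinite sum of independent exponential variables, and the second is a mixture of exponential laws.
\end{description}
\end{theorem}

We deduce a dichotomy, from which the cube root arises. Either the deadline does not reduce the discounted probability of reaching a level too much, or the level is reached so late that a good share of the prize survives until the deadline.

\begin{proposition}\label{dichotomy}
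Let $x<y$, $T<\infty$ and $K=(1+rT)^{1/3}$. If
$$
\E_x\big[e^{-rH_y};H_y\leq T\big]\leq e^{-11K}\,\E_x\big[e^{-rH_y}\big],
$$
then
$$
\E_x\big[e^{-rH_y};H_y\leq T\big]\leq5K\,e^{-rT}\,\Po_x(H_y\leq T).
$$
\end{proposition}

\begin{proof}
Consider the distribution function
$$
F(t)=\E_x\big[e^{-rH_y};H_y\leq t\big]\big/\E_x\big[e^{-rH_y}\big].
$$
Its law is the convolution of the two laws in Theorem \ref{KY}(ii), each weighted by $e^{-rt}$ and normalized. The first weighted law is log-concave. The second has a decreasing density on $(0,\infty)$, so its distribution function is log-concave. Convolution preserves log-concavity, and therefore $\log F$ is concave.

Put $\ell=-\log F(T)$, so that $11K\leq\ell<\infty$. Let $\eta$ be the slope of a supporting line of $\log F$ at $T$; it is positive since $F(T)<1$. With $m=\eta T+\ell$ we have
\begin{equation}\label{tangent}
F(t)\leq F(T)e^{\eta(t-T)}=e^{\eta t-m},\qquad t\geq0.
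\end{equation}
Integration by parts and \eqref{tangent} give
\begin{align*}
\frac{e^{-rT}\,\Po_x(H_y\leq T)}{\E_x[e^{-rH_y};H_y\leq T]}
&=\int_0^Te^{-r(T-t)}\frac{dF(t)}{F(T)}\\
&=1-r\int_0^Te^{-r(T-t)}\frac{F(t)}{F(T)}\,dt\geq\frac{\eta}{r+\eta}.
\end{align*}
As $K\geq1$, it is enough to show that $\delta:=\eta/r>1/(4K)$. Assume the contrary.

By Theorem \ref{KY}(i), the Laplace exponent $\Phi(\lambda)=-\log\int e^{-\lambda t}dF(t)$ equals
$$
\Phi(\lambda)=c\lambda+\int\frac{\lambda}{\lambda+r+s}\,\frac{s}{r+s}\,\nu(ds).
$$
Comparing the integrands we get $\Phi(2\eta)\geq2(1-\delta)\Phi(\eta)$. From \eqref{tangent} and $F\leq1$,
$$
e^{-\Phi(\eta)}=\eta\int_0^\infty e^{-\eta t}F(t)\,dt\leq(1+m)e^{-m},
$$
whereas $e^{-\Phi(2\eta)}\geq e^{-2\eta T}F(T)=e^{\ell-2m}$. These three inequalities yield
$$
\ell\leq2\delta m+2\log(1+m).
$$
Here $m=\delta rT+\ell\leq K^2/4+\ell$, and so $2\delta m\leq K/8+\ell/2$. Using $K\leq\ell/11$ we arrive at
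$$
\tfrac{43}{44}\,\ell\leq4\log\big(1+\ell+\ell^2/484\big).
$$
This fails at $\ell=11$, where the two sides are $10.75$ and $10.02\ldots$. It also fails for $\ell>11$, because the derivative of the right hand side is at most $8/\ell$. We have reached a contradiction.
\end{proof}

\section{Brownian motion with broken drift}\label{broken}

\begin{definition}
A non-negative right-continuous step function with finitely many jumps is called a broken drift. A point where it jumps upwards is called an upward break.
\end{definition}

The model of \cite{MS} has the reward $(1+x)^+$ and a broken drift whose only jump is an upward break at $0$. In the examples it is convenient to translate the state space so that $g(x)=x^+$. For $c>0$ the process $c^{-1}X_{c^2t}$ solves \eqref{sde} with the drift $c\mu(c\,\cdot)$. This scaling replaces $(r,T)$ by $(c^2r,T/c^2)$. It changes neither $rT$, nor the number of upward breaks, nor the ratio $V_T/U_T$ at corresponding starting points. We may therefore work with
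\begin{equation}\label{normal}
g(x)=x^+,\qquad r=\tfrac12,
\end{equation}
and we do so in this section. An example whose only jump is an upward break at $y>0$ becomes an instance of the model of \cite{MS} when we scale with $c=y$ and translate back.

We first describe the effect of a large drift. Suppose that $\mu=N>0$ on $[y,y+l)$, and let $\beta=\sqrt{N^2+2\lambda}-N$. On this interval $u=\psi_\lambda'/\psi_\lambda$ satisfies
$$
(u-\beta)'=2\lambda-2Nu-u^2=-(u-\beta)(2N+u+\beta).
$$
Together with \eqref{logder} this gives, for $0\leq s\leq l$ and whatever the drift is elsewhere,
\begin{equation}\label{riccati}
|u(y+s)-\beta|\leq\sqrt{2\lambda}\,e^{-2Ns},
\qquad
\Big|\log\frac{\psi_\lambda(y+s)}{\psi_\lambda(y)}-\beta s\Big|\leq\frac{\sqrt{2\lambda}}{2N}.
\end{equation}
Two cases will be used. First, let $l$ be finite and let $\mu=0$ on $[y+l,y+l+\Delta)$. As $N\to\infty$ we have $\beta\to0$ and $u(y+l)\to0$, and consequently
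\begin{equation}\label{valve}
\frac{\psi_\lambda(y)}{\psi_\lambda(y+l)}\to1,
\qquad
\frac{\psi_\lambda(y)}{\psi_\lambda(y+l+\Delta)}\to\frac1{\cosh(\Delta\sqrt{2\lambda})}.
\end{equation}
Second, let $A>1$ and let the drift on $[y,\infty)$ be
$$
N(A)=\tfrac12\big(eA-(eA)^{-1}\big),
$$
for which $\beta=1/(eA)$ when $\lambda=1/2$. Then, as $A\to\infty$,
\begin{equation}\label{last}
\sup_{z\geq y}\,(z-y)\frac{\psi(y)}{\psi(z)}=(1+o(1))A,
\qquad
\frac{\psi(y)}{\psi(y+eA)}\to\frac1e.
\end{equation}
Thus reaching $y$ is worth about $A$.

We now construct the drift for the finite horizon. Let $k\geq1$, let $\Lambda$ be a large number, and assume that
\begin{equation}\label{regime}
\theta:=T^{1/3}\geq\Lambda^2(k+1).
\end{equation}
In the rest of this section, and in the proof of Proposition \ref{main}, $o(1)$ denotes a quantity that tends to $0$ as $\Lambda\to\infty$, uniformly in all other variables subject to \eqref{regime}. Inequalities are asserted for $\Lambda$ larger than an absolute constant. Put
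$$
\Delta=\Lambda\theta,\qquad L_0=\Delta/256,\qquad D=\theta^3+\theta^2,\qquad a_j=D+j\Delta\quad(0\leq j\leq k).
$$
Then $\Delta\leq\theta^{3/2}$, and $a_j=T+\alpha_j\theta^2$ with $1\leq\alpha_j\leq1+1/\Lambda$. Let
$$
f_a(t)=\frac{a}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(a-t)^2}{2t}\Big),
\qquad
p_j=\int_0^Tf_{a_j}(t)\,dt.
$$
The function $f_a$ is the density of the hitting time of $a$ by $W_t+t$. It equals $e^{a-t/2}$ times the corresponding density for $W$. In particular $f_a*f_{a'}=f_{a+a'}$, and $p_j$ decreases with $j$.

For $a=a_j$ and $t=T-s\in(0,T]$ we have $a^2/(tT)-1\geq2/\theta+s/t$, and hence
$$
\frac{f_a(t)}{f_a(T)}=\Big(\frac Tt\Big)^{3/2}\exp\Big(-\frac s2\Big(\frac{a^2}{tT}-1\Big)\Big)
\leq\exp\Big(-\frac s\theta+\frac{s(3-s)}{2t}\Big).
$$
The right hand side is at most $(1+o(1))e^{-s/\theta}$. The middle expression equals $(1+o(1))e^{-s/\theta}$ when $s/\theta$ stays bounded. It follows that $p_j=(1+o(1))\theta f_{a_j}(T)$. Since $f_{a_j}(T)\geq(2\pi T)^{-1/2}e^{-\alpha_j^2\theta/2}$, we obtain
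\begin{equation}\label{q}
p_j\geq e^{-\theta},
\qquad
q_j(t):=\frac{f_{a_j}(t)}{p_j}\leq\frac{1+o(1)}{\theta}\,e^{-(T-t)/\theta}\quad(0<t\leq T).
\end{equation}
Notice that $q_j$ is a probability density on $(0,T]$. Define further
$$
\pi_0=e^{-D},\qquad \pi_j=e^{-D-\Delta}(\cosh\Delta)^{1-j}\quad(1\leq j\leq k),
$$
$$
w=\frac{\pi_0p_0}{e},\qquad A_j=\frac{w}{\pi_jp_j}\quad(0\leq j\leq k).
$$
Then $A_0=1/e$, and for $j\geq1$
\begin{equation}\label{A}
e^{\Delta-1}\leq A_j\leq e^{\Delta+\theta}A_{j-1}.
\end{equation}
Let $y_0=0$, $y_1=\Delta$, $y_{j+1}=y_j+A_j+\Delta$ for $1\leq j<k$, and $y_{k+1}=\infty$. The drift is
\begin{equation}\label{drift}
\mu(x)=
\begin{cases}
M,& x\in[y_j,y_j+A_j),\ 1\leq j<k,\\
N(A_k),& x\geq y_k,\\
0,&\text{otherwise},
\end{cases}
\end{equation}
where $M$ is a large constant. Its upward breaks are $y_1,\dots,y_k$, and for $k=1$ it has no other jump. The process starts at $-D$, and we omit this point from the notation $\Po$, $\E$.

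We split the reward as $g=g_0+\dots+g_k$, where $g_j(x)=(x\wedge y_{j+1}-y_j)^+$. Write $\zeta_j=H_{y_j}$ and
$$
\rho_j(dt)=w^{-1}A_j\,\E\big[e^{-\zeta_j/2};\zeta_j\in dt\big].
$$
For $1\leq j\leq k$ let $m_j=y_j-\Delta/2$, the midpoint of the driftless interval $[y_j-\Delta,y_j)$, and let
$$
E_j=\big\{\zeta_j\leq T,\ X_s\leq m_j\text{ for some }s\in[(\zeta_j-L_0)^+,\zeta_j]\big\}.
$$
Put also $E_0=\emptyset$. The next proposition says that each $g_j$ is worth about $A_j$ at $y_j$ and about $w$ at the start, that all these prizes arrive in the same period before the deadline, and that fast movements can be neglected.

\begin{proposition}\label{char}
If $M$ is large enough, depending on $\Lambda$, $T$ and $k$, then the following hold for $0\leq j\leq k$.
\begin{description}
\item{(i)} $g_j(z)\psi(y_j)/\psi(z)\leq(1+o(1))A_j$ for all $z$. There is $z_j>y_j$ with
$$
\frac{\psi(y_j)}{\psi(z_j)}\geq\frac13,\qquad g_j(z_j)\frac{\psi(y_j)}{\psi(z_j)}\geq(1-o(1))A_j.
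$$
\item{(ii)} The total mass of $\rho_j$ is at most $2e^\theta$, and $|\rho_j(I)-\int_Iq_j(t)\,dt|\leq e^{-\Delta}$ for every interval $I\subseteq(0,T]$.
\item{(iii)} $A_j\,\E[e^{-\zeta_j/2};E_j]\leq e^{-\Delta}w$. If $j<k$, then $\Po_{y_j}(H_{m_{j+1}}\leq L_0)\leq e^{-3\Delta}$.
\end{description}
\end{proposition}

\begin{proof}
(i) For $j=0$ take $z_0=1$, and use that $\psi(z)/\psi(0)=e^z$ for $z\leq\Delta$ while $g_0$ is constant beyond $\Delta$. For $1\leq j<k$ we have $g_j\leq A_j+\Delta=(1+o(1))A_j$ by \eqref{A}, and by \eqref{valve} we can take $z_j=y_j+A_j$. For $j=k$ use \eqref{last} with $z_k=y_k+eA_k$.

(ii) The times $\zeta_0$ and $\zeta_1$ are hitting times of $a_0$ and $a_1$ by $W$. The variables $\zeta_1,\zeta_2-\zeta_1,\dots,\zeta_k-\zeta_{k-1}$ are independent. By \eqref{valve}, each of these differences converges in law, as $M\to\infty$, to the exit time of $W$ from $(-\Delta,\Delta)$. The density of this exit time is at most twice that of the hitting time of $\Delta$. After multiplication by $e^{-t/2}\cosh\Delta$ it is therefore a probability density not exceeding $(1+e^{-2\Delta})f_\Delta$. Consequently,
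$$
p_j\rho_j(dt)=\pi_j^{-1}\,\E\big[e^{-\zeta_j/2};\zeta_j\in dt\big]
$$
converges weakly to a probability measure with a density not exceeding $(1+e^{-2\Delta})^kf_{a_j}$. This measure differs from $f_{a_j}(t)dt$ by at most $2ke^{-2\Delta}$ on any Borel set. It has no atoms, so the convergence is uniform over intervals. For large $M$ we get, using \eqref{q},
$$
\Big|\rho_j(I)-p_j^{-1}\int_If_{a_j}(t)\,dt\Big|\leq3ke^{\theta-2\Delta}\leq e^{-\Delta}
$$
for all intervals $I\subseteq(0,\infty)$. This gives both claims.

(iii) Let $\Gamma_j$ be the event that $W_t-W_s\geq\Delta/2$ for some $\zeta_j\leq s<t\leq\zeta_j+T$ with $t-s\leq L_0$. It is independent of $\F_{\zeta_j}$. On $\Gamma_j$ there is an integer $0\leq i\leq T/L_0$ such that, during $[\zeta_j+iL_0,\zeta_j+(i+2)L_0]$, the process $W$ moves at least $\Delta/4$ from its value at the left endpoint. Hence
$$
\Po(\Gamma_j)\leq2(T/L_0+1)\,e^{-\Delta^2/(64L_0)}\leq e^{-3\Delta}.
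$$
To get from $y_j$ to $m_{j+1}$, the process must cross a driftless interval of length $\Delta/2$. Thus $\{H_{m_{j+1}}\leq\zeta_j+L_0\}\subseteq\Gamma_j$, which proves the second claim. For $j\geq1$, considering the last visit to $m_j$ before $\zeta_j$ shows that $E_j\subseteq\Gamma_{j-1}$. By \eqref{A} and (ii),
$$
A_j\,\E\big[e^{-\zeta_j/2};E_j\big]\leq e^{\Delta+\theta}A_{j-1}\,\E\big[e^{-\zeta_{j-1}/2}\big]\,e^{-3\Delta}\leq2e^{2\theta-2\Delta}w\leq e^{-\Delta}w.
$$
\end{proof}

\section{Comparison of threshold and optimal stopping}\label{solution}

We return to general $\mu$, $g$ and $r$, and begin with the infinite horizon. By \eqref{laplace},
\begin{equation}\label{U0}
U^0_\infty(x)=\sup_{y\geq x}\,g(y)\frac{\psi(x)}{\psi(y)}.
\end{equation}
This vanishes only if $g\equiv0$.

\begin{proposition}\label{perpetual}
If $0<U^0_\infty(x)<\infty$, then
$$
V_\infty(x)\leq U^0_\infty(x)+\frac{g(x)^2}{4\,U^0_\infty(x)}\leq\frac54\,U^0_\infty(x).
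$$
\end{proposition}

\begin{proof}
Write $U=U^0_\infty(x)$ and normalize $\psi(x)=1$. Then $g\leq g(x)\leq U$ on $(-\infty,x]$, and $g\leq U\psi$ on $[x,\infty)$ by \eqref{U0}. If $g(x)=0$, then $U\psi$ is an $r$-excessive majorant of $g$, and $V_\infty(x)\leq U$.

Let $g(x)>0$. For $a\leq x$ define
$$
h(z)=
\begin{cases}
g(x),& z\leq a,\\[1mm]
g(x)\Big(\alpha(a)\dfrac{\psi(z)}{\psi(a)}+(1-\alpha(a))\dfrac{\varphi(z)}{\varphi(a)}\Big),& z\geq a,
\end{cases}
$$
where $\alpha(a)$ is determined by $h'(a+)=0$. The function $\alpha$ is continuous, and $1/2\leq\alpha<1$ by \eqref{logder}. Hence $g(x)\alpha(a)/\psi(a)$ is less than $U$ at $a=x$ and tends to infinity as $a\to-\infty$. Choose $a$ so that it equals $U$.

Now $h\geq U\psi$ on $[a,\infty)$. There $h'(z)\exp(2\int_a^z\mu)$ increases from $0$, so $h\geq g(x)$ everywhere. Thus $h\geq g$. Moreover, $h'$ is locally absolutely continuous and $\frac12h''+\mu h'\leq rh$ almost everywhere. By It\^o's formula $e^{-rt}h(X_t)$ is a positive supermartingale, and therefore
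$$
V_\infty(x)\leq h(x)=U+B,\qquad B:=g(x)(1-\alpha(a))\frac{\varphi(x)}{\varphi(a)}.
$$
Since $\psi\varphi$ is non-increasing,
$$
UB=g(x)^2\,\alpha(a)(1-\alpha(a))\,\frac{\psi(x)\varphi(x)}{\psi(a)\varphi(a)}\leq\frac{g(x)^2}4 .
$$
This gives the first inequality, and the second follows from $g(x)\leq U$.
\end{proof}

A single bubble can bring the ratio arbitrarily close to this bound.

\begin{proposition}\label{perpetualsharp}
Let $g(x)=(1+x)^+$, and let $\mu=0$ on $(-\infty,0)$ and $\mu=\mu_2$ on $[0,\infty)$. The supremum of $V_\infty(x)/U_\infty(x)$ over $\mu_2>0$, $r>0$ and $x\in\R$ equals $5/4$.
\end{proposition}

\begin{proof}
Only the lower bound remains, and we use the normalization \eqref{normal}. Let $d\to\infty$ and put
$$
x=d^2,\qquad y=x+d,\qquad A=xe^d,\qquad a=x-\log2,\qquad z=y+eA.
$$
Take the drift $0$ below $y$ and $N(A)$ on $[y,\infty)$. Then $\psi(a)/\psi(x)=1/2$ and $\psi(x)/\psi(y)=e^{-d}$. By \eqref{last}, $z\psi(x)/\psi(z)\geq(1-o(1))x$.

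Consider the rule $H_a\wedge H_z$, and let $\gamma=\E_x[e^{-H_a/2};H_a<H_z]$. By \eqref{logder} we have $\gamma\leq1/2$. Replacing $z$ by $y$ gives $\gamma\geq\sinh d/\sinh(d+\log2)$, so $\gamma\to1/2$. By the strong Markov property,
$$
V_\infty(x)\geq a\gamma+z\,\frac{\psi(x)-\gamma\psi(a)}{\psi(z)}\geq\Big(\frac12+\frac34-o(1)\Big)x .
$$

Next let $\tau=\tau_b$ be any threshold rule. We bound the reward at a point $v$ by $y+(v-y)^+$, and apply \eqref{last} and optional stopping from time $H_y$ on. This yields
\begin{equation}\label{twoterms}
\E_x\big[e^{-\tau/2}g(X_\tau)\big]\leq(1+o(1))\,x\,\Big(\E_x\big[e^{-\tau/2}\big]+\E_x\big[e^{d-H_y/2};H_y\leq\tau\big]\Big).
\end{equation}
Until $H_y$ the process is $x+W$. Let $\sigma$ be the first passage time of $x+W_t$ over $b$. Let $\sigma'$ and $H'$ be the first passage times of $x+W_t+t$ over $b$ and over $y$. Then $\sigma'\leq\sigma$ and $H'\leq H_y$. With $s=d/2$,
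$$
\E_x\big[e^{-\tau/2}\big]\leq\Po_x(\sigma\leq s)+\Po_x(H'\leq s)+e^{-s/2},
$$
and, by the Cameron--Martin formula,
$$
\E_x\big[e^{d-H_y/2};H_y\leq\tau\big]=\Po_x(H'\leq\sigma')\leq\Po_x(\sigma>s)+\Po_x(H'\leq s).
$$
Since $\Po_x(H'\leq d/2)\to0$, the sum in \eqref{twoterms} is at most $1+o(1)$, uniformly in $b$. Hence $U_\infty(x)\leq(1+o(1))x$.
\end{proof}

We turn to the finite horizon. The first bound says that each upward break costs at most one more threshold rule. For $k=0$ it reduces to the familiar optimality of a one-sided rule, cf.\ \cite{JL,Villeneuve}.

\begin{proposition}\label{count}
Let $g(x)=(1+x)^+$ and $T<\infty$, and let $\mu$ be a broken drift with at most $k$ upward breaks. Then $V_T\leq(k+1)U_T$.
\end{proposition}

\begin{proof}
Put ${\bf S}_t=\{x\colon V_{T-t}(x)=g(x)\}$ for $0\leq t\leq T$, where $V_0=g$. These sets increase with $t$. The function $(t,x)\mapsto V_{T-t}(x)$ is lower semicontinuous, being the increasing limit of the continuous values of problems with finitely many stopping dates. Hence $\{(t,x)\colon x\in{\bf S}_t\}$ is closed, and $\tau^*=\inf\{t\colon X_t\in{\bf S}_t\}$ is optimal, see \cite[Corollary 2.9]{PS}.

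The upward breaks cut the line into at most $k+1$ intervals, on each of which $\mu(x)-r(1+x)$ is decreasing. Therefore $\{x\geq-1\colon\mu(x)\leq r(1+x)\}$ is a union of at most $k+1$ intervals, one of them unbounded. Denote their closures by $I_j$ and let $c_j=\sup I_j$. For $t<T$ we have ${\bf S}_t\subseteq\bigcup_jI_j$. Indeed, the value is positive where $g=0$, and at any other point outside $\bigcup_jI_j$ It\^o's formula shows that it pays to wait a little.

For $t<T$ let $b_j(t)=\min({\bf S}_t\cap I_j)$, with $\min\emptyset=\infty$, and let $\sigma_j=\tau_{b_j}$. The function $b_j$ is non-increasing, and it is right-continuous by the closedness noted above. Suppose that $\sigma_j<\tau^*$. Then $X_{\sigma_j}\geq b_j(\sigma_j)$, and the point $b_j(\sigma_j)$ belongs to ${\bf S}_t$ for all $t\geq\sigma_j$. Consequently $X\geq b_j(\sigma_j)\geq\min I_j$ on $[\sigma_j,\tau^*]$. By the It\^o--Tanaka formula, the bounded variation part of $e^{-rt}(1+X_t\wedge c_j)$ is non-increasing while $X\geq\min I_j$. It follows that
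\begin{equation}\label{piece}
\E_x\big[e^{-r\tau^*}g(X_{\tau^*}\wedge c_j);\sigma_j\leq\tau^*\big]\leq\E_x\big[e^{-r\sigma_j}g(X_{\sigma_j})\big]\leq U_T(x).
\end{equation}
For every path there is a $j$ with $\sigma_j\leq\tau^*$ and $X_{\tau^*}\leq c_j$: if $\tau^*<T$ take an interval containing $X_{\tau^*}$, and if $\tau^*=T$ take the unbounded interval. Summing \eqref{piece} over $j$ proves the claim.
\end{proof}

The second bound holds for all drifts and rewards admitted in Section 1.2, and it uses constant thresholds only.

\begin{proposition}\label{cuberoot}
For $T<\infty$ it holds that $V_T\leq23\,(1+rT)^{1/3}\,U^0_T$.
\end{proposition}

\begin{proof}
Fix $x$, write $U=U^0_T(x)$ and $K=(1+rT)^{1/3}$, and normalize $\psi(x)=1$. As in \cite{BL}, define a probability measure on $\F_T$ by $d\Q=e^{-rT}\psi(X_T)\,d\Po_x$. Let $\overline X=\max_{t\leq T}X_t$ and, for $y\geq x$,
$$
p(y)=\Q(\overline X\geq y)=\psi(y)\,\E_x\big[e^{-rH_y};H_y\leq T\big].
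$$
The constant threshold $y$ shows that
\begin{equation}\label{weak}
g(y)/\psi(y)\leq U/p(y),\qquad y\geq x.
\end{equation}
The function $p$ is left-continuous and decreases from $1$ to $0$. Hence there is $y^*\geq x$ with $p(y^*)\geq e^{-11K}\geq p(y)$ for all $y>y^*$.

Let $\tau\leq T$ be a stopping time and put $\sigma=\tau\wedge H_{y^*}$. Since $g$ is non-decreasing and right-continuous,
\begin{equation}\label{split}
e^{-r\tau}g(X_\tau)\leq e^{-r\sigma}g(X_\sigma)+\int_{(y^*,\infty)}e^{-rH_y}\,{\bf 1}_{\{H_y\leq T\}}\,dg(y).
\end{equation}
On $\{X_\sigma<x\}$ the first term is at most $g(x)\leq U$. On the complement we have $x\leq X_\sigma\leq\overline X\wedge y^*$. Changing the measure and using \eqref{weak} gives
$$
\E_x\big[e^{-r\sigma}g(X_\sigma);X_\sigma\geq x\big]\leq U\,\E_\Q\Big[\frac1{p(\overline X)}\wedge e^{11K}\Big]\leq(1+11K)\,U,
$$
because $\Q(p(\overline X)\leq s)\leq s$ for all $s\in[0,1]$.

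Proposition \ref{dichotomy} applies to every $y>y^*$. Together with \eqref{half} it bounds the expectation of the integral in \eqref{split} by
$$
10K\,e^{-rT}\int_{(y^*,\infty)}\Po_x(X_T\geq y)\,dg(y)\leq10K\,\E_x\big[e^{-rT}g(X_T)\big]\leq10K\,U,
$$
where the last step uses the constant threshold $+\infty$. Altogether $V_T(x)\leq(2+21K)U\leq23KU$.
\end{proof}

We can now prove the main result, which shows that the last two propositions are both sharp. For the reward $(1+x)^+$, let $R(k,rT)$ be the supremum of $V_T(x)/U_T(x)$ over all $x$ and all broken drifts with at most $k$ upward breaks. By scaling it depends on $r$ and $T$ only through their product.

\begin{proposition}\label{main}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that
\begin{equation}\label{mainlower}
R(k,rT)\geq(1-\varepsilon)(k+1)\qquad\text{whenever}\quad k+1\leq c_\varepsilon(rT)^{1/3}.
\end{equation}
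Moreover:
\begin{description}
\item{(i)} There is an absolute constant $c>0$ such that, for all $k\geq0$, $r>0$ and $T<\infty$,
$$
c\,\min\big\{k+1,\,(1+rT)^{1/3}\big\}\leq R(k,rT)\leq\min\big\{k+1,\,23(1+rT)^{1/3}\big\}.
$$
\item{(ii)} In the setting of Proposition \ref{perpetualsharp}, the supremum of $V_T(x)/U_T(x)$ over $\mu_2$, $r$, $x$ and $T<\infty$ equals $2$.
\end{description}
\end{proposition}

\begin{proof}
For $k=0$ inequality \eqref{mainlower} is trivial. For $k\geq1$ we use the normalization \eqref{normal}, assume \eqref{regime}, and take the drift \eqref{drift} with $M$ as in Proposition \ref{char}. We shall show that
\begin{equation}\label{goal}
V_T(-D)\geq(1-o(1))(k+1)\,w,\qquad U_T(-D)\leq(1+o(1))\,w.
\end{equation}

For the first inequality consider the following rule. At time $T-L_0$ determine the least $J\in\{0,\dots,k\}$ such that $y_J$ has not yet been visited, and then stop at $H_{z_J}\wedge T$. If there is no such $J$, stop at $T$. On the event
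$$
G_j=\{T-L_0<\zeta_j\leq T-\sqrt\theta\}\setminus E_j\in\F_{\zeta_j}
$$
we have $J=j$, because for $j\geq1$ the process is above $m_j>y_{j-1}$ at time $T-L_0$. In particular these events are disjoint. By Proposition \ref{char}(i), the conditional expected payoff given $\F_{\zeta_j}$ is, on $G_j$, at least
$$
e^{-\zeta_j/2}\,g_j(z_j)\Big(\frac{\psi(y_j)}{\psi(z_j)}-e^{-\sqrt\theta/2}\Big)\geq(1-o(1))A_je^{-\zeta_j/2}.
$$
By \eqref{q}, the integral of $q_j$ over $(T-L_0,T-\sqrt\theta]$ is $1-o(1)$. Hence Proposition \ref{char}(ii) and (iii) give $A_j\E[e^{-\zeta_j/2};G_j]\geq(1-o(1))w$. Summing over $j$ yields the first inequality in \eqref{goal}.

For the second inequality let $\tau=\tau_b$ be any threshold rule. The idea is that, within a short period of time, lowering the threshold to collect one prize stops the paths that are on their way to the higher ones. Put $L=\theta/\Lambda\leq L_0$, and divide $(0,T]$ into the blocks
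$$
B_i=(s_i,T-iL],\qquad s_i=(T-(i+1)L)^+,\qquad 0\leq i<T/L .
$$
Define $t_{i,0}=T$, $t_{i,k+1}=s_i$ and
$$
t_{i,j}=\inf\{t\in[s_i,T)\colon b(t)\leq m_j\}\wedge T,\qquad1\leq j\leq k.
$$
These times are deterministic, and $t_{i,k+1}\leq t_{i,k}\leq\dots\leq t_{i,0}$.

The payoff is the sum of the variables $\xi_j=e^{-\tau/2}g_j(X_\tau)$, and $\xi_j=0$ unless $\zeta_j<\tau$. We make three observations on the event $\{\zeta_j\in B_i,\ \zeta_j<\tau\}\in\F_{\zeta_j}$.

First, outside $E_j$ we have $\zeta_j\leq t_{i,j}$. This is clear for $j=0$, and for $j\geq1$ it holds because $b(t)>X_t>m_j$ on $[s_i,\zeta_j]$.

Second, Proposition \ref{char}(i) and optional stopping give
\begin{equation}\label{crude}
\E[\xi_j\,|\,\F_{\zeta_j}]\leq(1+o(1))A_je^{-\zeta_j/2}.
\end{equation}

Third, if $j<k$, then $b>m_{j+1}$ on $[s_i,t_{i,j+1})$, and so $\tau\geq t_{i,j+1}\wedge H_{m_{j+1}}$. Put $\kappa_0=e\Delta$ and $\kappa_j=2$ for $j\geq1$, so that $g_j\leq\kappa_jA_j$ for $j<k$. By Proposition \ref{char}(iii),
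$$
\E[\xi_j\,|\,\F_{\zeta_j}]\leq\kappa_jA_je^{-\zeta_j/2}\big(e^{-(t_{i,j+1}-\zeta_j)/2}+e^{-L_0/2}+e^{-3\Delta}\big).
$$

With $\chi_j(s)=1\wedge\kappa_je^{-s/2}$, the last two estimates combine to
$$
\E[\xi_j\,|\,\F_{\zeta_j}]\leq(1+o(1))A_je^{-\zeta_j/2}\big(\chi_j(t_{i,j+1}-\zeta_j)+e^{-\Delta/600}\big).
$$
This is true also for $j=k$, where the value of $\chi_k$ is $1$. We use this bound and the first observation outside $E_j$, and \eqref{crude} on $E_j$. By Proposition \ref{char}(ii) and (iii), the events $E_j$ and the terms $e^{-\Delta/600}$ contribute in total at most a constant times $(k+1)e^{\theta-\Delta/600}w=o(1)\,w$. Thus
\begin{equation}\label{sum}
\frac1w\sum_j\E[\xi_j]\leq(1+o(1))\sum_i\sum_j\int_{B_i\cap(0,t_{i,j}]}\chi_j(t_{i,j+1}-t)\,\rho_j(dt)+o(1).
\end{equation}
Each integrand is monotone with values in $[0,1]$, so its superlevel sets are intervals. By Proposition \ref{char}(ii), replacing $\rho_j(dt)$ by $q_j(t)dt$ changes the double sum by at most $(k+1)(T/L+1)e^{-\Delta}=o(1)$.

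For fixed $i$ the intervals $(t_{i,j+1},t_{i,j}]$ are disjoint, and therefore
\begin{align*}
\sum_j\int_{B_i\cap(0,t_{i,j}]}\chi_j(t_{i,j+1}-t)\,dt
&\leq L+\sum_j\int_0^\infty\chi_j(s)\,ds\\
&\leq L+4(k+1)+2\log\Delta=(1+o(1))L.
\end{align*}
In the last step we used that $k+1\leq L/\Lambda$ and $L\geq\sqrt\theta$, by \eqref{regime}. According to \eqref{q}, all the densities $q_j$ are at most $(1+o(1))\theta^{-1}e^{-i/\Lambda}$ on $B_i$. So the right hand side of \eqref{sum} is at most
$$
(1+o(1))\sum_{i\geq0}\frac{e^{-i/\Lambda}}{\Lambda}+o(1)=1+o(1),
$$
uniformly in $b$. This proves \eqref{goal}. Choosing $\Lambda$ large in terms of $\varepsilon$, we obtain \eqref{mainlower} with $c_\varepsilon=\Lambda^{-2}$.

The upper bound in (i) is given by Propositions \ref{count} and \ref{cuberoot}. For the lower bound let $n=\min\{k+1,\lfloor c_{1/2}(rT)^{1/3}\rfloor\}$. We always have $R(k,rT)\geq1$, and if $n\geq1$ then $R(k,rT)\geq R(n-1,rT)\geq n/2$ by \eqref{mainlower}. This gives (i). Finally, for $k=1$ the only jump of the drift \eqref{drift} is the upward break at $\Delta>0$. Hence (ii) follows from \eqref{goal}, scaling and Proposition \ref{count}.
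\end{proof}

\begin{remark}
For fixed $\mu$, $g$, $r$ and $x$ with $0<U^0_\infty(x)<\infty$, we have $V_T\leq V_\infty$ and $\liminf_{T\to\infty}U^0_T(x)\geq U^0_\infty(x)$. Thus Proposition \ref{perpetual} gives $\limsup_{T\to\infty}V_T(x)/U_T(x)\leq5/4$. Proposition \ref{main} shows that this is far from being uniform in the drift and the starting point. We have not determined the best constant in place of $23$.
\end{remark}

\begin{remark}
Non-decreasing rewards and threshold rules are preserved by increasing homeomorphisms of the state space. Propositions \ref{perpetual} and \ref{cuberoot} therefore apply to every such image of a solution of \eqref{sde}. An example is the geometric Brownian motion $\exp(\sigma W_t+\beta t)$ with $\sigma>0$ and $\beta\geq0$.
\end{remark}

\end{document}
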